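# The central limit theorem with arbitrary normalization for reversible samplers and their scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the partial sums of a function of a Harris ergodic Markov chain to be asymptotically normal under some centering and some norming constants tending to infinity. It applies to square-integrable functions of any reversible chain. It also applies, with no moment assumption, to fixed and random scans of finitely many reversible updates that do not have $-1$ in their spectra. The condition involves only the stationary distribution and the Dirichlet form, and the latter only up to constant factors. Hence a function that has a central limit theorem under one Harris ergodic scan of such updates has one under all of them, with norming constants of the same order.

---

Chan and Geyer (1994) asked how one can tell whether a Markov chain sampler has a central limit theorem (CLT) for a given function. Their sharpest tool was the theorem of Kipnis and Varadhan (1986), and it left three matters unsettled. It was not known whether its condition is necessary. It does not apply to a fixed scan, which is generally not reversible. And it says nothing about the cases mentioned at the end of their discussion, in which the norming constants are not $\sqrt n$.

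The first question, raised again by Häggström and Rosenthal (2007), has been answered by Brown, Rosenthal and Zhou (2026): for a square-integrable function of a reversible chain, the condition is necessary for a $\sqrt n$ CLT. On the second, Chlebicka, Łatuszyński and Miasojedow (2025) and Kwon, Jones and Qin (2026) transfer a spectral gap from one scan to another. A gap gives a CLT for every square-integrable function, but its absence decides nothing about a particular function.

The third matter is the hardest. For independent sampling it is settled by the description of the domain of attraction of the normal law due to Lévy, Feller and Khinchin. For reversible chains, Zhao, Woodroofe and Volný (2010) gave sufficient conditions and showed that the standard deviation of the sum can be the wrong normalization. Cattiaux, Chafaï and Guillin (2012) studied anomalous rates for diffusions. The necessary and sufficient conditions that we know of are stated in terms of the laws of the partial sums [Denker (1986) and Jakubowski and Szewczak (1990)], of approximating martingales [Wu and Woodroofe (2004)] or of regeneration blocks [Chen (1999)]. These objects change in an uncontrolled way when the sampler is changed. We give a criterion that, like the Kipnis–Varadhan condition, uses only one step of the chain.

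**The criterion.** Throughout, $X_0,X_1,\dots$ is a stationary Harris ergodic chain on a countably generated state space, with stationary distribution $\pi$ and transition operator $T$ on complex $L^2(\pi)$. Write $(g,h)=\int gh\,d\pi$, with no conjugation, and $\Delta g=g(X_1)-g(X_0)$. Put

$$\mathcal E(g,h)=((I-T)g,h),\qquad \mathcal E(g)=\operatorname{Re}\mathcal E(g,\bar g)=\tfrac12E|\Delta g|^2,\qquad \mathcal D(g)=\|g\|^2-\|Tg\|^2 .$$

We call $\mathcal E(g)$ the Dirichlet form, or the energy of $g$. Note that

$$2\mathcal E(g)=\mathcal D(g)+\|g-Tg\|^2,\qquad \mathcal E(g)\le 2\|g\|^2. \tag{1}$$

Let $f$ be a real measurable function that is not almost surely constant, and let $S_n=\sum_{k<n}f(X_k)$. We call $(T,f)$ *admissible* in either of two cases.

(A) The chain is reversible and $f\in L^2(\pi)$.

(B) The function $f$ is arbitrary, and for some $\kappa\ge1$ and all $g,h\in L^2(\pi)$,

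$$|\mathcal E(g,h)|\le\kappa\,\mathcal E(g)^{1/2}\mathcal E(h)^{1/2}, \tag{2}$$

$$\mathcal E(g)\le\kappa\,\mathcal D(g). \tag{3}$$

Inequality (2) is the sector condition of Varadhan (1995), and it also holds in case (A). Theorem 8 and the remarks after it show that (B) covers the usual scans of Gibbs and random walk Metropolis updates.

We say that $f$ *has a CLT* if there are constants $a_n$ and $b_n\to\infty$ such that

$$(S_n-a_n)/b_n\Rightarrow N(0,1). \tag{4}$$

By Harris ergodicity, (4) then holds for every initial distribution.

For independent sampling, one truncates the values that are too rare to be seen in $n$ draws. For a chain, one must discard the states that are too hard to reach in $n$ steps. A *cutoff sequence* is a sequence of functions $v_n$ with values in $[0,1]$ such that $fv_n$ is integrable and

$$\pi v_n\to1,\qquad n\mathcal E(v_n)\to0 .$$

Given one, put $c_n=\pi(fv_n)/\pi v_n$ and $h_n=(f-c_n)v_n$. Let $B_n$ be the set of real $g$ with $|g|\le1$, $\pi g=0$ and $\mathcal E(g)\le1/n$, and define

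$$s_n=\sup_{g\in B_n}(h_n,g),\qquad r_n=\sup_{g\in B_n}|(h_n,g^2)| .$$

We write $x_n\asymp y_n$ if the ratio is eventually bounded away from $0$ and $\infty$.

THEOREM 1. *For a Harris ergodic chain with $(T,f)$ admissible, $f$ has a CLT if and only if*

$$r_n/s_n\to0 \tag{5}$$

*for some cutoff sequence. For any such sequence, (4) holds with $a_n=nc_n$ and some $b_n\asymp ns_n$. If the chain is reversible, one may take*

$$b_n^2=2(ns_n)^2-n\int_{|h_n|\le ns_n}h_n^2\,d\pi . \tag{6}$$

*Whenever (4) holds, $(S_{[ns]}-sa_n)/b_n$, $0\le s\le1$, converges weakly to standard Brownian motion.*

For reversible chains normalized by the standard deviation, the last assertion is due to Peligrad and Utev (2022).

To see what (5) means, take independent sampling and let $v_n$ be the indicator of $\{|f|\le x_n\}$. This is a cutoff sequence when $n\pi(|f|>x_n)\to0$. Also $r_n\le2x_n/n$, and $s_n=\|h_n\|/\sqrt n$ as soon as $2x_n\le\sqrt n\|h_n\|$. So (5) holds when $x_n=o(\sqrt n\|h_n\|)$, which is the classical condition. In general $ns_n$ measures the size of the sum, and $nr_n$ plays the part of its largest single contribution.

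The proof occupies the next four sections. The letter $C$ denotes constants that may change from line to line.

**Sequences of small energy.** To avoid repeated passage to subsequences, fix a free ultrafilter on the positive integers and write $\operatorname{Lim}$ for the limit along it. A sequence converges to $x$ if its $\operatorname{Lim}$ is $x$ for every such ultrafilter, and it is bounded if its $\operatorname{Lim}$ is always finite. We usually drop the index $n$.

Harris ergodicity and dominated convergence give $\beta_m=\sup_{|g|\le1}\|T^mg-\pi g\|\to0$. For every $m$,

$$\|g-\pi g\|\le m\|g-Tg\|+\beta_m\|g\|_\infty. \tag{7}$$

Let $\mathcal A$ be the set of sequences $g=(g_n)$ of bounded complex functions for which $\operatorname{Lim}\|g_n\|_\infty$ and $\operatorname{Lim}n\mathcal E(g_n)$ are finite. It is an algebra, closed under composition with Lipschitz functions. On it define

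$$\pi_*g=\operatorname{Lim}\pi g_n,\qquad \mathcal E_*(g,h)=\operatorname{Lim}n\mathcal E(g_n,h_n),\qquad \mathcal E_*(g)=\operatorname{Lim}n\mathcal E(g_n).$$

By (1) and (7), $\operatorname{Lim}\|g-\pi g\|=0$ for $g\in\mathcal A$. Hence $\pi_*$ is multiplicative and commutes with Lipschitz functions. Let $\mathcal A_0$ be its kernel.

Call $k\in\mathcal A$ *null* if $\mathcal E_*(k)=0$. By (2), a null $k$ satisfies $\mathcal E_*(k,\cdot)=\mathcal E_*(\cdot,k)=0$. Expanding $\Delta(gk)$ gives the product rule

$$\mathcal E(gk,h)=\mathcal E(g,kh)+\mathcal E(k,gh)-E[h(X_0)\,\Delta g\,\Delta k], \tag{8}$$

and therefore

$$\mathcal E_*(gk,h)=\mathcal E_*(g,kh)\qquad\text{if $k$ is null.} \tag{9}$$

A *derivation* is a linear functional $\Lambda$ on $\mathcal A$ that vanishes at $1$ and on products of two elements of $\mathcal A_0$. Equivalently,

$$\Lambda(gh)=\pi_*g\,\Lambda(h)+\pi_*h\,\Lambda(g).$$

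The idea of the proof is that the limit law is normal exactly when integration against $f$, cut off and rescaled, is a derivation.

**Characteristic functions.** In this section $c_n$ and $b_n\to\infty$ are arbitrary. Put

$$F=(f-c_n)/b_n,\qquad \Sigma_k=\sum_{j<k}F(X_j),\qquad \varphi(k,t)=Ee^{it\Sigma_k}.$$

With $U_tg=e^{itF}Tg$ we have $\varphi(k,t)=\pi(U_t^k1)$. We work with the Abel means

$$u_t=\frac1n\sum_{k\ge0}\Bigl(1-\frac1n\Bigr)^kU_t^k1,\qquad A_t=\operatorname{Lim}\pi u_t .$$

They satisfy $|u_t|\le1$ and

$$u_t=\frac1n+\Bigl(1-\frac1n\Bigr)e^{itF}Tu_t. \tag{10}$$

The first lemma passes between $u_t$ and the law of $\Sigma_n$.

LEMMA 2. (a) *If $A_t\ne0$, then $\operatorname{Lim}\varphi(n,t)=\exp(1-1/A_t)$.*

(b) *Suppose that for large $n$, $\varphi(n,t)=\exp L_n(t)$ on an interval $|t|\le t_0$, $t_0>0$, where the $L_n$ are continuous, uniformly bounded and zero at $0$. Then $F\to0$ in probability and, uniformly in $|t|\le t_0$ and $k\le n$,*

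$$\varphi(k,t)-\exp\{kL_n(t)/n\}\to0,\qquad \pi u_t-\frac1{1-L_n(t)}\to0 .$$

PROOF. We first show that, uniformly for bounded $t$,

$$\sup_l\|U_t^l1-\varphi(l,t)\|\le\varepsilon_n\to0. \tag{11}$$

The left side does not depend on $c_n$, so take $c_n=0$. If $|g|\le1$, then $\|U_t^mg-T^mg\|\le m\|e^{itF}-1\|$. Hence every $U_t^l1$ is within $m\|e^{itF}-1\|+\beta_m$ of a constant. Letting $n\to\infty$ and then $m\to\infty$ gives (11). Since $U_t$ is a contraction, it follows that, with $t$ suppressed,

$$|\varphi(k+l)-\varphi(k)\varphi(l)|\le\varepsilon_n\qquad\text{for all }k,l. \tag{12}$$

For (a), let $\Phi(k)=n^{-1}\sum_j(1-1/n)^j\varphi(k+j)$. Then $\Phi(0)=\pi u_t$, and $\Phi(k)=\varphi(k)\pi u_t+O(\varepsilon_n)$ by (12). So

$$\Bigl(1-\frac1n\Bigr)\Phi(k+1)=\Phi(k)-\frac{\varphi(k)}n=\Bigl(1-\frac1{n\pi u_t}\Bigr)\Phi(k)+O\Bigl(\frac{\varepsilon_n}{n|\pi u_t|}\Bigr).$$

Iterating $n$ times gives $\operatorname{Lim}\Phi(n)=A_t\exp(1-1/A_t)$, which proves (a).

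For (b), (12) shows that $\varphi(k,t)$ is bounded away from $0$ for $k\le n$, $|t|\le t_0$ and large $n$. Let $\ell_k(t)$ be its continuous logarithm with $\ell_k(0)=0$. By (12) and continuity in $t$, $|\ell_{k+l}-\ell_k-\ell_l|\le C\varepsilon_n$ when $k+l\le n$.

Now use the doubling argument of Hyers (1941). Put $e_k=\ell_k-kL_n/n$ and $M=\max_{k\le n}|e_k|$. For $k\le n/2$ we have $2|e_k|\le M+C\varepsilon_n$. For $k>n/2$ we have $|e_k|\le|e_{n-k}|+C\varepsilon_n$, because $e_n=0$. Hence $M\le3C\varepsilon_n$, which gives the first limit.

Taking $k=1$ shows that $F\to0$ in probability. By (12) the first limit extends to $k$ up to any fixed multiple of $n$. Summing against the geometric weights gives the second. □

The next lemma places $u_t$ in $\mathcal A$ and gives the equation that it satisfies there.

LEMMA 3. *Suppose that $(T,f)$ is admissible and $F\to0$ in probability.*

(a) *If $f\in L^2(\pi)$ and $A_t\neq0$ for some $t\ne0$, then $\operatorname{Lim}n\|F\|^2<\infty$.*

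(b) *In case* (B), *and in case* (A) *when $\operatorname{Lim}n\|F\|^2<\infty$, every $u_t$ is in $\mathcal A$, and*

$$\mathcal E_*(u_t)\le C(1-|A_t|^2), \tag{13}$$

*where $C$ depends only on $T$ and $f$. Moreover, for $g\in\mathcal A$,*

$$\mathcal E_*(u_t,g)=\operatorname{Lim}n(1-e^{-itF},u_tg)+(1-A_t)\pi_*g. \tag{14}$$

PROOF. Write $u=u_t$. By (10) and convexity, $|u|^2\le1/n+(1-1/n)|Tu|^2$. Hence

$$n\mathcal D(u)\le1-\|Tu\|^2\le1-|\pi u|^2. \tag{15}$$

In case (B) this gives (13). Again by (10),

$$|u-Tu-(e^{itF}-1)Tu|\le2/n. \tag{16}$$

Thus $\|u-Tu\|\to0$, and by (7) both $u-\pi u$ and $Tu-\pi u$ tend to $0$ in $L^2(\pi)$.

Now let $f\in L^2(\pi)$. Since $F$ lies in the span of $1$ and $f$, we have $|F|\le C\|F\|(1+|f|)$. So (16) and dominated convergence give

$$u-Tu=it(\pi u)F+e,\qquad \|e\|\le o(\|F\|)+2/n .$$

In case (B), $n\|u-Tu\|^2\le2\kappa$, and (a) follows.

In case (A), $-1$ is not an eigenvalue of $T$ [Chan and Geyer (1994), Lemma 5]. So there is $\delta>0$ with $\|(I+T)g\|\ge\delta\|g\|$ on the span of $1$ and $f$. By the spectral theorem $\|(I-T^2)u\|^2\le\mathcal D(u)$, and therefore

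$$\delta\,|t\,\pi u|\,\|F\|\le\mathcal D(u)^{1/2}+2\|e\|.$$

This gives (a). If $\operatorname{Lim}n\|F\|^2<\infty$, it also gives $\operatorname{Lim}n\|u-Tu\|^2\le\delta^{-2}(1-|A_t|^2)$, and (13) follows from (1) and (15).

Finally, (10) can be rearranged as

$$n(u-Tu)=n(1-e^{-itF})u+e^{-itF}-Tu .$$

Integrating against $g$ gives (14). □

**Sufficiency.** From now on in this section $c_n$, $h_n$, $s_n$ and $r_n$ belong to a cutoff sequence. Taking $g=(\operatorname{sgn}h_n-\pi\operatorname{sgn}h_n)/(2\sqrt n)$ shows that $s_n\ge\pi|h_n|/(2\sqrt n)$. Because $f$ is not constant and $v_n\to1$ in probability, it follows that for large $n$

$$1+|c_n|\le C\sqrt n\,s_n. \tag{17}$$

The following lemma allows a degenerate limit, since we shall need it again for necessity.

LEMMA 4. *Suppose that $(T,f)$ is admissible, $ns_n=O(b_n)$ and $nr_n=o(b_n)$. Put $H=h_n/b_n$ and*

$$K=\operatorname{Lim}\frac{ns_n}{b_n},\qquad \Lambda(g)=\operatorname{Lim}n(H,g),\qquad q=\operatorname{Lim}n\int_{|H|\le1}H^2d\pi .$$

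*Then $q$ is finite and*

$$K=\sup\{\Lambda(g):g\in\mathcal A\text{ real},\ \mathcal E_*(g)\le1\}. \tag{18}$$

*There is a real $z\in\mathcal A$, unique up to null elements, with $\mathcal E_*(z,\cdot)=\Lambda$. For every $t$,*

$$\operatorname{Lim}\varphi(n,t)=e^{-\sigma^2t^2/2},\qquad\sigma^2=2\mathcal E_*(z)-q,$$

*and $\sigma^2>0$ if and only if $K>0$.*

PROOF. By (17), $b_n\to\infty$ and $|F|\le C(1+|f|)/\sqrt n$. So Lemma 3(b) applies.

We begin with $\Lambda$. Since $\pi H=0$, we have $\Lambda(1)=0$. For real $g\in\mathcal A_0$, centering $g_n$ and scaling it into $B_n$ gives

$$|\Lambda(g)|\le K\max\{\operatorname{Lim}\|g\|_\infty,\ \mathcal E_*(g)^{1/2}\},\qquad\Lambda(g^2)=0 .$$

By polarization $\Lambda$ is a derivation. For such $g$ and $M>0$, the difference between $g$ and $M^{-1}\sin Mg$ is $g$ times an element of $\mathcal A_0$. So $\Lambda(g)=\Lambda(M^{-1}\sin Mg)$. Letting $M\to\infty$ gives $|\Lambda(g)|\le K\mathcal E_*(g)^{1/2}$. Choosing $g_n\in B_n$ that nearly attain $s_n$ completes the proof of (18). In particular, $\Lambda$ vanishes on null elements.

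Next we show that $H$ is small. Let $G$ be $H$ clipped to $[-1,1]$, and let $m_n=n(H,G)\ge n\|G\|^2$. By (1), $G/\max(1,\sqrt{m_n})$ is in $\mathcal A_0$. Since $\Lambda$ is finite there, $\operatorname{Lim}m_n<\infty$. Thus $G\in\mathcal A_0$, and

$$\operatorname{Lim}n\int\min(|H|,|H|^3)\,d\pi=\Lambda(G|G|)=0. \tag{19}$$

Hence $q=\Lambda(G)$, which is finite.

Put $k=(2v_n-1)_+$ and $y=1/\max(v_n,\frac12)$. Both are null, and $\pi_*k=\pi_*y=1$. Where $k>0$ we have $F=Hy$, so

$$(1-e^{-itF})k=itHyk+\tfrac12t^2HGy^2k+O(\min(|H|,|H|^3)).$$

By (19) and the derivation property, for $g\in\mathcal A$,

$$\operatorname{Lim}n(1-e^{-itF},kg)=it\Lambda(g)+\tfrac12t^2q\,\pi_*g .$$

Apply (14) to $kg$ and use (9). The result is

$$\mathcal E_*(u_tk,g)=itA_t\Lambda(g)+\bigl[it\Lambda(u_t)+\tfrac12t^2qA_t+1-A_t\bigr]\pi_*g .$$

Taking $g=1$ shows that the bracket vanishes. Thus

$$it\Lambda(u_t)+\tfrac12t^2qA_t+1-A_t=0,\qquad \mathcal E_*(u_tk,\cdot)=itA_t\Lambda. \tag{20}$$

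If $A_t$ were $0$, the second equation would make $u_tk$ null. Then $\Lambda(u_t)=\Lambda(u_tk)=0$, contradicting the first. So $A_t\neq0$, and for $t\ne0$ the element $u_tk/(itA_t)$ solves $\mathcal E_*(z,\cdot)=\Lambda$.

The real part of a solution is a solution. The difference of two solutions is null, as one sees by testing it against its conjugate. With $z$ a real solution we therefore have $\Lambda(u_t)=itA_t\Lambda(z)=itA_t\mathcal E_*(z)$. The first equation in (20) now reads $1/A_t=1+\sigma^2t^2/2$, and Lemma 2(a) gives the limit of $\varphi(n,t)$. Necessarily $\sigma^2\ge0$.

If $K=0$, then $\Lambda=0$, so $q=\mathcal E_*(z)=0$ and $\sigma^2=0$. If $\sigma^2=0$, then $A_1=1$, so $u_1$ is null by (13). Then $\Lambda=0$ by (20), and $K=0$. □

PROOF OF SUFFICIENCY IN THEOREM 1. Apply Lemma 4 with $b_n=ns_n$, so that $K=1$, and put $\sigma_n^2=-2\log|\varphi(n,1)|$. Since the ultrafilter is arbitrary, $\sigma_n\asymp1$ and $\varphi(n,t)-e^{-\sigma_n^2t^2/2}\to0$ for every $t$. The continuity theorem, applied along subsequences on which $\sigma_n$ converges, gives (4) with centering $nc_n$ and norming $\sigma_nns_n$.

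If the chain is reversible, $\mathcal E_*$ is symmetric. Then (18) and the Cauchy–Schwarz inequality give $\mathcal E_*(z)=1$. So $\sigma^2=2-q$ for every ultrafilter, which yields (6). □

**Necessity.** Assume now that $(T,f)$ is admissible and that (4) holds, and take $F=(f-a_n/n)/b_n$. Lemma 2(b) applies on every bounded interval, with $L_n(t)\to-t^2/2$. Thus $F\to0$ in probability, $\Sigma_{[\delta n]}\Rightarrow N(0,\delta)$ for $0<\delta\le1$, and $\pi u_t\to1/(1+t^2/2)$ locally uniformly.

In case (A), Lemma 3(a) shows that $nF^2\le C(1+f^2)$. In either case, (1), (15) and (16), or (3) and (15), show that $n\mathcal E(u_t)$ is bounded uniformly in $n$ and $0\le t\le1$. Put $w_t=u_t-\pi u_t$, an element of $\mathcal A_0$.

We shall use twice the following consequence of (2) and the Cauchy–Schwarz inequality. If $R$ and $g$ are real, $m\ge1$ and $\gamma=R-(1-1/m)TR$, then

$$(\gamma,g)^2\le\kappa^2(\gamma,R)\,\{\mathcal E(g)+\|g\|^2/m\}. \tag{21}$$

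To treat the two cases together, let $Y=X_1$. In case (A) let $Y'=X_0$. In case (B) let $Y'$ be a conditionally independent copy of $X_1$ given $X_0$. Write $\partial g=g(Y)-g(Y')$. Then $E|\partial g|^2$ equals $2\mathcal E(g)$ or $2\mathcal D(g)$, respectively, and in both cases it lies between two constant multiples of $\mathcal E(g)$.

The main step says that $w_t$ has no energy where an element of $\mathcal A_0$ is large. It is a form of Raikov's principle that a normal limit forces a law of large numbers for the sum of squares.

LEMMA 5. *Under these assumptions, for $0\le t\le1$ and $g\in\mathcal A_0$,*

$$\operatorname{Lim}nE\bigl[(|g(Y)|^2+|g(Y')|^2)\,|\partial w_t|^2\bigr]=0 .$$

PROOF. Drop the subscript $t$. Put

$$\zeta_k=e^{it\Sigma_k}u(X_k),\qquad d_k=e^{it\Sigma_{k+1}}\{u(X_{k+1})-Tu(X_k)\},\qquad N_m=\sum_{k<m}d_k .$$

Then $N_m$ is a martingale, and $|\zeta_m-\zeta_0-N_m|\le2m/n$ by (10). Take $m=[\delta n]$ with $0<\delta\le1$. The bounded variables $\zeta_m-\zeta_0$ converge in law to $A_t(e^{it\sqrt\delta Z}-1)$, with $Z$ standard normal. Hence, using Burkholder's inequality for the second bound,

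$$\limsup_nE|N_m|^4\le C\delta^2,\qquad\limsup_nE\Bigl(\sum_{k<m}|d_k|^2\Bigr)^2\le C\delta^2. \tag{22}$$

The $|d_k|$ are stationary, so $\limsup nE|d_0|^4\le C\delta$. Since $\delta$ is arbitrary,

$$nE|d_0|^4\to0. \tag{23}$$

Let $\gamma=T|u|^2-|Tu|^2\ge0$, so that $\gamma(X_k)$ is the conditional expectation of $|d_k|^2$ given $X_0,\dots,X_k$. Let $\Gamma_j$ be the sum of $\gamma(X_k)$ over $jm\le k<(j+1)m$. The martingale $\sum_{k<m}\{|d_k|^2-\gamma(X_k)\}$ has second moment at most $mE|d_0|^4$, so $\limsup E\Gamma_0^2\le C\delta^2$. Also

$$m\sum_{jm\le k<(j+1)m}(\gamma,T^k\gamma)\le E[\Gamma_0(\Gamma_j+\Gamma_{j+1})]\le2E\Gamma_0^2 .$$

Therefore $R=\sum_k(1-1/m)^kT^k\gamma$ satisfies $(\gamma,R)\le4E\Gamma_0^2/m$, and $\limsup n(\gamma,R)\le C\delta$.

Apply (21) with $|g|^2$ in place of $g$. Its $L^2$ norm has $\operatorname{Lim}$ zero, so

$$\operatorname{Lim}n^2(\gamma,|g|^2)^2\le C\delta\,\mathcal E_*(|g|^2).$$

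Letting $\delta\to0$ gives

$$\operatorname{Lim}nE|g(X_0)d_0|^2=0. \tag{24}$$

Both (23) and (24) remain true with $\partial w$ in place of $d_0$. In case (B), this is because $\partial w$ is the difference of two conditional copies of $u(X_1)-Tu(X_0)$. In case (A), $|\partial w|\le|d_0|+|u-Tu|(X_0)$. The last term is bounded and tends to $0$ in probability, and $n|u-Tu|^2\le C(1+f^2)$ by (16). Uniform integrability disposes of its contribution.

Finally, $nE|g(Y)-g(X_0)|^4$ has finite $\operatorname{Lim}$. By the Cauchy–Schwarz inequality and $nE|\partial w|^4\to0$, we may replace $g(X_0)$ by $g(Y)$. The same applies to $Y'$. □

PROOF OF NECESSITY IN THEOREM 1. We first construct the cutoff. Taking $g=w_t$ in Lemma 5 shows that $|w_t|^2$ is null for every ultrafilter. That is, $n\mathcal E(|w_t|^2)\to0$. Put

$$\rho_0=|w_1|^2+\int_0^1|w_t|^2dt,\qquad\rho=\rho_0+T\rho_0 .$$

Minkowski's inequality and bounded convergence give $\pi\rho_0\to0$ and $n\mathcal E(\rho_0)\to0$. By (1), $\mathcal E(T\rho_0)\le9\mathcal E(\rho_0)$, so the same limits hold for $\rho$. Choose $\eta_n\to0$ so slowly that $\pi\rho/\eta_n\to0$ and $n\mathcal E(\rho)/\eta_n^2\to0$, and set

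$$v=(1-\rho/\eta_n)_+ .$$

Then $\pi v\to1$ and $n\mathcal E(v)\to0$.

By (10), $(e^{itF}-1)\pi u_t=w_t-e^{itF}Tw_t+O(1/n)$. For large $n$, $|\pi u_t|\ge\frac12$ on $[0,1]$, so

$$2\Bigl(1-\frac{\sin F}F\Bigr)=\int_0^1|e^{itF}-1|^2dt\le C(\rho+n^{-2}).$$

It follows that

$$\sup_{v>0}\,(|F|+|w_1|)\to0. \tag{25}$$

In particular $fv$ is bounded for each large $n$, and $v$ is a cutoff sequence.

Next put $z=w_1v$, so that $\|z\|_\infty\to0$. For $g\in\mathcal A_0$,

$$|\partial(zg)|\le\|z\|_\infty|\partial g|+|g(Y)|\,|\partial w_1|+2\|g\|_\infty|\partial v| .$$

By Lemma 5, $zg$ is null. Since $g(X_0)\Delta z=\Delta(zg)-z(X_1)\Delta g$, we also have $\operatorname{Lim}nE|g(X_0)\Delta z|^2=0$. For $g_1,g_2\in\mathcal A_0$, the product rule (8) says that

$$\mathcal E(z,g_1g_2)=\mathcal E(zg_1,g_2)-\mathcal E(g_1,zg_2)+E[g_2(X_0)\Delta z\,\Delta g_1].$$

After multiplication by $n$, each term on the right has $\operatorname{Lim}$ zero. So $\mathcal E_*(z,\cdot)$ is a derivation.

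Let $y\in\mathcal A$ be a bounded Lipschitz function of $u_1$ that equals $1/u_1$ where $|u_1|\ge\frac12$. Since $\pi u_1\to\frac23$, (25) gives $u_1yv=v$ for large $n$. Apply (14) to $vyg$, and use (9):

$$\operatorname{Lim}n((1-e^{-iF})v,g)=\mathcal E_*(z,yg)-(1-A_1)\pi_*(yg).$$

The left side is therefore finite for every $g\in\mathcal A$, and it vanishes on products of two elements of $\mathcal A_0$.

Its real part at $g=1$ shows that $\operatorname{Lim}n(1-\cos F,v)<\infty$. With (25), this gives $\operatorname{Lim}n(|F-\sin F|,v)=0$. Taking imaginary parts for real $g$, we find that $\Lambda_0(g)=\operatorname{Lim}n(Fv,g)$ is finite and vanishes on the same products.

For this cutoff, $h_n/b_n=Fv-v\,(F,v)/\pi v$. Hence

$$\operatorname{Lim}n(h_n/b_n,g)=\Lambda_0(g)-\Lambda_0(1)\pi_*g,$$

which is a derivation. Choose $g_n\in B_n$ that nearly attain $s_n$, and others that nearly attain $r_n$. Since the ultrafilter is arbitrary, we obtain $ns_n=O(b_n)$ and $nr_n=o(b_n)$.

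Now Lemma 4 applies. A change of centering does not affect $|\varphi(n,t)|$, so $\sigma^2=1$, and $K>0$ for every ultrafilter. Thus $ns_n\asymp b_n$, and (5) follows. □

PROOF OF THE INVARIANCE PRINCIPLE. Since $a_n/(nb_n)\to0$, it suffices to treat $\Sigma_{[ns]}$. The joint characteristic function of successive increments is $\pi(U_{t_1}^{l_1}\cdots U_{t_p}^{l_p}1)$. By (11) it factors asymptotically, so Lemma 2(b) gives convergence of the finite-dimensional distributions.

For tightness we use a standard capacity estimate. Let $\tau\ge0$ be the first time at which $v(X_k)=0$. Put $R(x)=E_x(1-1/n)^\tau$ and $\gamma=R-(1-1/n)TR$. Then $\gamma$ vanishes off $\{v=0\}$, and on that set $R=1-v=1$. So

$$(\gamma,R)=(\gamma,1-v)=\pi\gamma=\pi R/n .$$

By (21),

$$P(\tau\le n)\le4\pi R\le4\kappa^2\{n\mathcal E(v)+\|1-v\|^2\}\to0 .$$

Take $t=1$ in the proof of Lemma 5, and divide $[0,n]$ into blocks of length $[\delta n]$. By (22), stationarity and Doob's inequality, the probability that $\zeta_k$ moves by more than $\varepsilon+2\delta$ from its initial value in some block has limit superior at most $C\delta/\varepsilon^4$. On $\{\tau>n\}$, (25) shows that $\zeta_k=\frac23e^{i\Sigma_k}+o(1)$ and that the steps of $\Sigma_k$ are $o(1)$, uniformly in $k\le n$. So small oscillation of $\zeta_k$ within a block forces small oscillation of $\Sigma_k$. This proves tightness. □

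**Comparison of chains.** Call two chains with the same stationary distribution *equivalent* if their Dirichlet forms satisfy $C^{-1}\mathcal E(g)\le\mathcal E'(g)\le C\mathcal E(g)$ for some $C$ and all $g$. Primes refer to the second chain.

THEOREM 6. *Consider two equivalent Harris ergodic chains with $(T,f)$ and $(T',f)$ admissible.*

(a) *The function $f$ has a CLT for one if and only if it has a CLT for the other, and then $b_n\asymp b_n'$.*

(b) *For any $a_n$ and $b_n\to\infty$, $(S_n-a_n)/b_n$ is tight if and only if $(S_n'-a_n)/b_n$ is tight.*

PROOF. The chains have the same cutoff sequences, and each of $B_n$ and $B_n'$ contains a fixed multiple of the other. So $s_n$ and $r_n$ change by at most constant factors, and (a) follows from Theorem 1.

For (b), suppose that $(S_n-a_n)/b_n$ is tight, and take $c_n=a_n/n$. Lemma 2(b) applies near $t=0$. It shows that $F\to0$ in probability and that $A_t\to1$ as $t\to0$, uniformly over ultrafilters. By Lemma 3(a), Lemma 3(b) applies to both chains.

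The algebra $\mathcal A$ is the same for both. Use (14) for $T$ with $g=u_t'$ and for $T'$ with $g=u_t$. The terms containing $F$ agree, and subtraction leaves

$$A_t-A_t'=\mathcal E_*'(u_t',u_t)-\mathcal E_*(u_t,u_t').$$

By (2) and (13), $|A_t-A_t'|\le C(1-|A_t|^2)^{1/2}$. So $A_t'\to1$ as $t\to0$, again uniformly. Lemma 2(a) gives $\limsup_n|\varphi'(n,t)-1|\to0$ as $t\to0$. The truncation inequality for characteristic functions and Fatou's lemma now give tightness. □

Part (b) also bears on nonnormal limits. For a strongly mixing stationary sequence, any nondegenerate limit of $(S_n-a_n)/b_n$ with $b_n\to\infty$ is stable. If its exponent is $\alpha$, then $b_n/n^{1/\alpha}$ is slowly varying [Ibragimov and Linnik (1971), Theorem 18.1.1]. When both chains in Theorem 6 have such limits, (b) forces $b_n\asymp b_n'$, so the exponents are equal.

For the normalization $\sqrt n$, no cutoff is needed, and the criterion becomes that of Kipnis and Varadhan.

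THEOREM 7. *For a Harris ergodic chain with $(T,f)$ admissible, the following are equivalent.*

(a) *$(S_n-a_n)/\sqrt n$ is tight for some constants $a_n$.*

(b) *$f\in L^2(\pi)$, and $|(f-\pi f,g)|\le C\mathcal E(g)^{1/2}$ for some $C$ and all $g\in L^2(\pi)$.*

(c) *$f\in L^2(\pi)$, and $(S_n-n\pi f)/\sqrt n\Rightarrow N(0,\sigma^2)$ for some $0<\sigma^2<\infty$.*

That (b) gives a normal limit goes back to Kipnis and Varadhan (1986) and, under a sector condition, to Varadhan (1995). The converse in the reversible case is due to Brown, Rosenthal and Zhou (2026). What we add here is the converse for nonreversible chains in case (B).

PROOF. Assume (a), and take $b_n=\sqrt n$ and $c_n=a_n/n$. By Lemmas 2 and 3, $F\to0$ in probability, and there is $t\ne0$ for which $\pi u_t$ stays away from $0$ and $n\mathcal E(u_t)$ is bounded. By (16),

$$\sqrt n(u_t-Tu_t)=(f-c_n)\xi_n+O(n^{-1/2}),$$

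where $\xi_n$ is bounded and $\xi_n-it\pi u_t\to0$ in probability. The left side is bounded in $L^2(\pi)$.

Pass to a subsequence on which $\xi_n$ converges almost surely to a constant $\xi\ne0$ and $c_n\to c\in[-\infty,\infty]$. By Fatou's lemma, $c$ is finite and $f\in L^2(\pi)$. The left side then converges to $\xi(f-c)$ in $L^2(\pi)$, and (2) gives $|(f-c,g)|\le C\mathcal E(g)^{1/2}$. Taking $g=1$ identifies $c$ as $\pi f$. This proves (b).

Assume (b), and take $v_n=1$. By (b) and (17), $s_n\asymp n^{-1/2}$. By the Riesz theorem, $(f-\pi f,g)=E[J\Delta g]$ for some square-integrable variable $J$. For $g_n\in B_n$,

$$|(f-\pi f,g_n^2)|^2\le\frac2n\,E\bigl[|J|^2\{g_n(X_0)+g_n(X_1)\}^2\bigr]=o(1/n),$$

because $g_n$ is bounded and tends to $0$ in probability by (7). So Lemma 4 applies with $b_n=\sqrt n$, $K>0$ and $q=\|f-\pi f\|^2$.

It remains to see that $\sigma^2$ does not depend on the ultrafilter. By (2) and the Lax–Milgram theorem, there is $\psi$ in the completion of real $L^2(\pi)$ under the energy seminorm with $\mathcal E(\psi,g)=(f-\pi f,g)$ for all $g$. Approximate it in energy by functions $\psi_n$ with $|\psi_n|\le\sqrt n$. Then $z=\psi_n/\sqrt n$ solves $\mathcal E_*(z,\cdot)=\Lambda$, so $\sigma^2=2\mathcal E(\psi)-q$. This proves (c), and (c) plainly implies (a). □

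**Scans.** Let $K_1,\dots,K_d$ be Markov operators reversible with respect to $\pi$, with Dirichlet forms $\mathcal E_j$, and put $Q(g)=\sum_j\mathcal E_j(g)$. By a *scan* we mean a convex combination, with positive weights, of finitely many finite products of the $K_j$, in which every $K_j$ occurs. Fixed scans in any order, palindromic scans, random scans and random sequence scans are all included.

THEOREM 8. *Suppose that no $K_j$ has $-1$ in its spectrum. Then every scan satisfies (2) and (3), and its Dirichlet form lies between two positive multiples of $Q$. Consequently, for any measurable $f$ that is not almost surely constant, either every Harris ergodic scan has a CLT for $f$ or none does. The former happens exactly when (5) holds for some cutoff sequence with $Q$ in place of $\mathcal E$, and the norming constants then have the same order for all these scans.*

PROOF. The estimates are of a kind familiar for alternating projections [Badea, Grivaux and Müller (2011)] and used for samplers by Kwon, Jones and Qin (2026).

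Consider first one product $W=K_1\cdots K_l$, relabeling so that repeated factors have different indices. Let $Q_W$ be the sum of the forms of its factors. If $V$ is a product of at most $l$ of these factors, then telescoping and (1) give $\|h-Vh\|\le CQ_W(h)^{1/2}$. Hence

$$\mathcal E_i(Vh)^{1/2}\le\mathcal E_i(h)^{1/2}+\sqrt2\,\|h-Vh\|\le CQ_W(h)^{1/2}.$$

Since $I-W=\sum_iK_1\cdots K_{i-1}(I-K_i)$,

$$|((I-W)g,h)|=\Bigl|\sum_i\mathcal E_i(g,K_{i-1}\cdots K_1h)\Bigr|\le CQ_W(g)^{1/2}Q_W(h)^{1/2}. \tag{26}$$

Choose $\beta<1$ so that all the spectra lie in $[-\beta,1]$, and put $g_i=K_{i+1}\cdots K_lg$. Then

$$\|g\|^2-\|Wg\|^2=\sum_i(\|g_i\|^2-\|K_ig_i\|^2)\ge(1-\beta)\sum_i\mathcal E_i(g_i).$$

Also $\|g-g_i\|\le\sum_{j>i}\{2\mathcal E_j(g_j)\}^{1/2}$ and $\mathcal E_i(g)^{1/2}\le\mathcal E_i(g_i)^{1/2}+\sqrt2\|g-g_i\|$. Therefore

$$Q_W(g)\le C(\|g\|^2-\|Wg\|^2). \tag{27}$$

For a scan $T$, average (26) and (27) over its products, using convexity of the squared norm. We obtain

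$$|\mathcal E(g,h)|\le CQ(g)^{1/2}Q(h)^{1/2},\qquad Q(g)\le C\mathcal D(g)\le2C\mathcal E(g).$$

This proves the first assertion. The rest follows from Theorems 1 and 6. □

The spectral hypothesis holds for a Gibbs update, which is an orthogonal projection.

It also holds for a random walk Metropolis update of a coordinate or block with any fixed symmetric increment density, whatever the target density $p$ on Euclidean space. To see this, use the level set argument of Rudolf and Ullrich (2013). Let $P$ be convolution with the increment density, and for real $g$ let $g_a=g1_{\{p>a\}}$. Dropping the nonnegative contribution of rejections gives

$$(g,Kg)\ge\int_0^\infty\!\!\int g_aPg_a\,dx\,da\ge-\beta\|g\|^2,$$

where $-\beta$ is the infimum of the characteristic function of the increment. That function is continuous, never equals $-1$ and vanishes at infinity, so $\beta<1$.

**Example.** Let $\omega(x)=(1+|x|^2)^{1/2}$ on $\mathbb R^d$, and let $\pi$ have density proportional to $\omega^{-d-4}$, a multivariate $t$ distribution with four degrees of freedom. Let $K_j$ be the Metropolis update of coordinate $j$ with increments uniform on $[-1,1]$. The fixed scan is Harris recurrent by Theorem 1 of Chan and Geyer (1994), and it is aperiodic because a whole sweep can be rejected.

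Take $f(x)=x_1$, which is square integrable. We show that for this scan, and for every other Harris ergodic scan,

$$S_n/b_n\Rightarrow N(0,1)\qquad\text{with }b_n\asymp\sqrt{n\log n}. \tag{28}$$

We first obtain a weighted Poincaré inequality by the Lyapunov method of Bakry, Barthe, Cattiaux and Guillin (2008). With $V=\omega^2$, expansion of the acceptance probability gives

$$(K_j-I)V=\tfrac13\{1-(d+4)x_j^2/\omega^2\}+O(1/\omega).$$

The sum over $j$ tends to $-4/3$ at infinity. It is therefore at most $-1+C1_D$ for some ball $D$.

Reversibility and the inequality

$$2g(x)g(y)\le g(x)^2\frac{V(y)}{V(x)}+g(y)^2\frac{V(x)}{V(y)}$$

give $\int g^2(1-K_jV/V)\,d\pi\le\mathcal E_j(g)$ for bounded real $g$. Summing over $j$,

$$\int g^2\omega^{-2}d\pi\le Q(g)+C\int_Dg^2d\pi .$$

The ball $D$ is small for the random scan, with a minorizing probability measure $\nu$ after $m$ steps, say. Computing with that chain,

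$$\int_D(g-\nu g)^2d\pi\le CE\{g(X_m)-g(X_0)\}^2\le CQ(g).$$

So $\int(g-\nu g)^2\omega^{-2}d\pi\le CQ(g)$. Since $\omega\in L^2(\pi)$, the Cauchy–Schwarz inequality gives $|\pi g-\nu g|^2\le CQ(g)$. Hence

$$\int g^2\omega^{-2}d\pi\le CQ(g)\qquad\text{when }\pi g=0. \tag{29}$$

Now let $R=n^{1/6}(\log n)^{1/12}$ and $v_n(x)=\min\{1,(2-|x|/R)_+\}$. Then $nQ(v_n)\le CnR^{-6}\to0$, so this is a cutoff sequence, and $c_n=0$ by symmetry. We have $\|h_n\omega\|^2\asymp\log n$ and $\|h_n\omega^2\|_\infty\le CR^3$. By (29),

$$s_n\le C\sqrt{\frac{\log n}n},\qquad r_n\le\frac{CR^3}n=\frac{C(\log n)^{1/4}}{\sqrt n}.$$

For a lower bound, note that $h_n\omega^2$ is odd, vanishes for $|x|>2R$ and has gradient bounded by $C\omega^2$. So $Q(h_n\omega^2)\le C\log n$. For a small fixed $\varepsilon>0$, the function $\varepsilon h_n\omega^2/\sqrt{n\log n}$ therefore belongs to $B_n$. Testing against it shows that $s_n\asymp\sqrt{(\log n)/n}$. Thus $r_n/s_n\to0$, and Theorem 1 gives (28).

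**Conclusion.** For admissible Harris ergodic chains, whether a given function has a CLT is determined by $\pi$ and by the Dirichlet form up to constant factors. The Kipnis–Varadhan inequality characterizes the functions with a $\sqrt n$ CLT. Condition (5) characterizes the whole domain of attraction of the normal law and gives the order of the norming constants, with their exact asymptotics in the reversible case. Under the spectral hypothesis of Theorem 8, one may therefore establish or rule out a CLT for whichever scan is easiest to analyze and apply the answer to any other Harris ergodic scan of the same updates.

Outside the domain of attraction of the normal law we prove less. Theorem 6 transfers the order of the fluctuations, but it does not say that convergence to a nonnormal law transfers. Nor have we treated functions with infinite variance when a reversible chain has $-1$ in its spectrum.
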